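\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\mR}{\mathbb R}
\newcommand{\rd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\tn}{{\mathtt n}}
\newcommand{\tm}{{\mathtt m}}
\newcommand{\tp}{{\mathtt p}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}

\title{A scalar majorant proof of the incremental stability estimates\\
for a class of positive Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the incremental stability theorem of Piengeon and
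Guiver. The theorem bounds the difference of two trajectories of a forced
Lur'e system in weighted one-norms, assuming a positive linear part, a
componentwise Lipschitz nonlinearity and a linear dissipativity condition.
The usual arguments for such bounds differentiate a nonsmooth norm along
trajectories. Here that step is removed: the norm is majorised by the solution
of one scalar linear differential equation, for which the dissipation
inequality takes one line. Only the triangle inequality and scalar integrating
factors are needed. Both estimates of the theorem are recovered with their
original constants, for time-varying nonlinearities and locally integrable
forcing terms.
\end{abstract}

\section{Introduction}

This note concerns the forced four-block Lur'e system
\begin{equation}\label{eq:lure}
\left.
\begin{aligned}
\dot x(t) &= Ax(t)+B_1f(t,C_1x(t))+B_2w(t),\\
y_1(t)&=C_1x(t),\qquad y_2(t)=C_2x(t),
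\end{aligned}
\right\}
\end{equation}
with state $x$ and forcing term $w$. The output $y_1$ is fed back through the
nonlinearity $f$, and $y_2$ measures performance. The linear part is assumed
to be positive, and the increments of $f$ to be bounded componentwise by a
nonnegative matrix $\Delta$. Precise assumptions appear in
Section~\ref{sec:lure}.

Positive linear systems admit linear storage functions $x\mapsto p^\top x$;
see the monograph of Haddad, Chellaboina and Hui~\cite{HCH}. Positivity also
benefits absolute stability theory. Guiver, Logemann and R\"uffer~\cite{GLR}
obtain small-gain theorems in weighted one-norms, and Drummond, Guiver and
Turner establish versions of the Aizerman conjecture for internally positive
systems~\cite{DGT1} and of the Kalman conjecture for externally positive
ones~\cite{DGT2}. The result of interest here is the main theorem of Piengeon
and Guiver~\cite[Theorem 4.1]{PG}. It states that if the linear system obtained
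by replacing $f$ with $\Delta$ is linearly dissipative, then differences of
trajectories of~\eqref{eq:lure} satisfy the corresponding dissipation
inequality.

The difficulty is that a difference $z$ of two states has no fixed sign, so
the linear storage $p^\top z$ must give way to the nonsmooth function
$p^\top|z|$. Most of the proof in~\cite{PG} is spent on the derivative of
$p^\top|z(t)|$, which is estimated through the matrix exponential and a limit
of difference quotients. Contraction theory has other tools for such
derivatives, including the sign pairing of Davydov, Jafarpour and
Bullo~\cite{DJB} and the subdifferential calculus used by Kousoulidis and
Forni~\cite{KF}.

Our contribution is a proof in which $p^\top|z(t)|$ is never differentiated.
For a large constant $c$, every matrix in the equation for $\dot z+cz$ is
nonnegative, so $p^\top|\dot z+cz|$ can be estimated by the triangle
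inequality. We use as storage the solution $V$ of
\[
\dot V+cV=p^\top|\dot z+cz|,\qquad V(t_0)=p^\top|z(t_0)|\,.
\]
This function dominates $p^\top|z|$ and satisfies the dissipation inequality,
from which $c$ drops out.

The ingredients have a history. Adding $cI$ to a Metzler matrix is the
uniformisation device from Markov chain theory, and is used inside a
directional derivative in~\cite[proof of Theorem 1]{KF}. Closest to our first
step is the theorem of Kuang and Lin~\cite[Theorem 2]{KL} that a Lipschitz
vector field which is weakly contracting in the one-norm has the form
$-cx+\phi(x)$, with $\phi$ having Lipschitz constant at most $c$. Their route
from this form to trajectories is through matrix measures. Treating such an
equation by a scalar integrating factor is classical in nonlinear semigroup
theory~\cite[Chapter I]{Brezis}, and differentiating the right-hand side of an
integral inequality is the idea behind the usual proof of the
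Gronwall--Bellman lemma. We claim none of these devices. The observation made
here is that together they give the whole of~\cite[Theorem 4.1]{PG}, including
its output and slack terms, in a few lines. No result from the works cited is
used in the proof.

Sections~\ref{sec:prelim} and~\ref{sec:lure} fix notation and hypotheses.
Section~\ref{sec:incremental} contains the theorem, its proof and a comparison
with other arguments. Two examples and a summary follow in
Sections~\ref{sec:examples} and~\ref{sec:summary}, and the Appendix clarifies
a point about null sets in the hypotheses.

\section{Preliminaries}\label{sec:prelim}

We keep the notation of~\cite{PG}. Inequalities between vectors or matrices,
and the modulus $|\cdot|$, are understood entrywise. A square matrix $A$ is
\emph{Metzler} if its off-diagonal entries are nonnegative or, equivalently, if
$A+cI\geq0$ for all large $c$. For $p\in\mR^\tn_+$ we put
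\[
|z|_p:=p^\top|z|\quad\forall\: z\in\mR^\tn\,,
\]
which defines a semi-norm, and a norm if $p$ is strictly positive (that is,
all its entries are positive). The triangle inequality gives $|Mz|\leq M|z|$
for $M\geq0$, and $|\int g|_p\leq\int|g|_p$ for integrable~$g$.

We write $\|v\|_{L^s(t_0,t_1;r)}$ for the $L^s$-norm of $t\mapsto|v(t)|_r$ on
$(t_0,t_1)$, and
\[
\|v\|_{L^1_\xi(t_0,t_1;r)}:=\int_{t_0}^{t_1}\e^{\xi t}|v(t)|_r\,\rd t\,.
\]

\section{Lur'e systems}\label{sec:lure}

In~\eqref{eq:lure}, let $A\in\mR^{\tn\times\tn}$,
$B_i\in\mR^{\tn\times\tm_i}$, $C_i\in\mR^{\tp_i\times\tn}$ and
$f:\mR_+\times\mR^{\tp_1}\to\mR^{\tm_1}$. A \emph{trajectory} is a triple
$(w,x,y)$ of functions on $\mR_+$, with $w$ locally integrable, $x$ locally
absolutely continuous and $y=(y_1,y_2)$, which satisfies~\eqref{eq:lure}
almost everywhere. Our standing assumptions are the following.
\begin{enumerate}[label={\bfseries (A\arabic*)},ref={\rm (A\arabic*)}]
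\item\label{A1} $A$ is Metzler and $B_1,B_2,C_1,C_2\geq0$.
\item\label{A2} There is $\Delta\in\mR_+^{\tm_1\times\tp_1}$ such that, for
almost every $t\geq0$,
\[
|f(t,\zeta_1)-f(t,\zeta_2)|\leq\Delta|\zeta_1-\zeta_2|
\quad\forall\:\zeta_1,\zeta_2\in\mR^{\tp_1}\,.
\]
\end{enumerate}
In~\cite{PG} the bound in~\ref{A2} is written with an essential supremum (see
the Appendix). It is accompanied there by conditions on $t\mapsto f(t,\zeta)$
which ensure that trajectories exist, and which we do not need. No sign
condition is placed on $f$, $w$ or $x$.

The theorem has one conclusion for each of the next two hypotheses.
\begin{enumerate}[label={\bfseries (H\arabic*)},ref={\rm (H\arabic*)}]
\item\label{H1} For some $\xi>0$ and strictly positive $p\in\mR^\tn_+$,
\[
p^\top(A+B_1\Delta C_1)\leq-\xi p^\top\,.
\]
\item\label{H2} For some $\xi>0$, strictly positive $p\in\mR^\tn_+$, and
$l\in\mR^\tn_+$, $q\in\mR^{\tp_2}_+$, $r,k\in\mR^{\tm_2}_+$,
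\[
p^\top(A+B_1\Delta C_1)=-\xi p^\top-q^\top C_2-l^\top
\quad\text{and}\quad p^\top B_2=r^\top-k^\top\,.
\]
\end{enumerate}

\section{Incremental stability}\label{sec:incremental}

We now state and prove~\cite[Theorem 4.1]{PG}.

\begin{theorem}[Piengeon and Guiver]\label{thm:main}
Assume~\ref{A1} and~\ref{A2}. Given trajectories $(w_a,x_a,y_a)$ and
$(w_b,x_b,y_b)$ of~\eqref{eq:lure}, put $z:=x_a-x_b$ and $v:=w_a-w_b$, so that
$y_{2,a}-y_{2,b}=C_2z$. Let $t_1\geq t_0\geq0$. Under~\ref{H1},
\begin{equation}\label{eq:H1}
|z(t_1)|_p\leq\e^{-\xi(t_1-t_0)}|z(t_0)|_p
+\e^{-\xi t_1}\|v\|_{L^1_\xi(t_0,t_1;B_2^\top p)}\,.
\end{equation}
Under~\ref{H2},
\begin{equation}\label{eq:H2}
\int_{t_0}^{t_1}\e^{\xi t}\big(|C_2z|_q+|v|_k+|z|_l\big)\,\rd t
+\e^{\xi t_1}|z(t_1)|_p
\leq\e^{\xi t_0}|z(t_0)|_p+\int_{t_0}^{t_1}\e^{\xi t}|v|_r\,\rd t\,.
\end{equation}
\end{theorem}

\begin{proof}
Assume~\ref{H2}, write $S:=|v|_r-|v|_k-|C_2z|_q-|z|_l$, and choose $c\geq\xi$
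with $A+cI\geq0$. The locally integrable function $g:=\dot z+cz$ satisfies
\[
g=(A+cI)z+B_1\big(f(\cdot,C_1x_a)-f(\cdot,C_1x_b)\big)+B_2v\,.
\]
All matrices here are nonnegative, as is $C_2$. Hence~\ref{A2} and
then~\ref{H2} give, almost everywhere,
\begin{equation}\label{eq:step1}
|g|_p\leq p^\top(A+cI+B_1\Delta C_1)|z|+p^\top B_2|v|
\leq(c-\xi)|z|_p+S\,.
\end{equation}
Integrating $\frac{\rd}{\rd t}(\e^{ct}z)=\e^{ct}g$ and using the triangle
inequality, we have
\begin{equation}\label{eq:step2}
|z(t)|_p\leq V(t):=\e^{-ct}\Big(\e^{ct_0}|z(t_0)|_p
+\int_{t_0}^t\e^{c\theta}|g(\theta)|_p\,\rd\theta\Big)
\quad\forall\: t\geq t_0\,,
\end{equation}
with equality at $t_0$. By its definition, $V$ is locally absolutely
continuous with $\dot V=|g|_p-cV$. So~\eqref{eq:step1}, \eqref{eq:step2} and
$c\geq\xi$ yield, almost everywhere on $[t_0,\infty)$,
\begin{equation}\label{eq:step3}
\dot V+\xi V\leq(c-\xi)\big(|z|_p-V\big)+S\leq S\,.
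\end{equation}
Multiplying by $\e^{\xi t}$ and integrating, we obtain
\[
\e^{\xi t_1}|z(t_1)|_p\leq\e^{\xi t_1}V(t_1)
\leq\e^{\xi t_0}|z(t_0)|_p+\int_{t_0}^{t_1}\e^{\xi t}S(t)\,\rd t\,,
\]
which is~\eqref{eq:H2}.

If~\ref{H1} holds, then so does~\ref{H2}, with the same $\xi$ and $p$ and with
$q=0$, $k=0$, $r=B_2^\top p$ and $l=-(A+B_1\Delta C_1+\xi I)^\top p\geq0$.
Discarding the first integral in~\eqref{eq:H2} and dividing by $\e^{\xi t_1}$
gives~\eqref{eq:H1}.
\end{proof}

Incremental input-to-state stability (the case $s=\infty$ below) and the
incremental gain bound follow as in~\cite[Corollary 4.2]{PG}.

\begin{corollary}\label{cor:iss}
Retain the assumptions and notation of Theorem~\ref{thm:main}, and let
$1\leq s\leq\infty$. Under~\ref{H1}, there is $\alpha_s>0$, depending only on
$s$ and $\xi$, such that
\[
|z(t_1)|_p\leq\e^{-\xi(t_1-t_0)}|z(t_0)|_p
+\alpha_s\|v\|_{L^s(t_0,t_1;B_2^\top p)}\,.
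\]
Under~\ref{H2}, if $z(t_0)=0$, then
$\|C_2z\|_{L^1_\xi(t_0,t_1;q)}\leq\|v\|_{L^1_\xi(t_0,t_1;r)}$.
\end{corollary}

\begin{proof}
The last term in~\eqref{eq:H1} equals
$\int_{t_0}^{t_1}\e^{-\xi(t_1-t)}|v(t)|_{B_2^\top p}\,\rd t$. By H\"older's
inequality, we may take for $\alpha_s$ the norm of $t\mapsto\e^{-\xi t}$ in
$L^{s'}(\mR_+)$, where $1/s+1/s'=1$. For the second claim, discard nonnegative
terms on the left of~\eqref{eq:H2}.
\end{proof}

We next describe what has been saved. The proof in~\cite{PG} first shows that
$|z|_p$ is locally absolutely continuous, and then that
\begin{equation}\label{eq:old}
\frac{\rd}{\rd t}|z|_p\leq p^\top(A+B_1\Delta C_1)|z|+p^\top B_2|v|
\quad\text{almost everywhere.}
\end{equation}
To this end it writes the variation of parameters formula on $[t,t+h]$,
invokes $\e^{Ah}\geq0$, divides by $h$, and passes to the limit in both the
exponential term and the integral term.

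The shortest other route known to us also goes through~\eqref{eq:old}. It uses
the formula $\frac{\rd}{\rd t}|z_i|=\sgn(z_i)\dot z_i$, valid almost everywhere
(see~\cite[Theorem 21]{DJB} for differentiable curves), and then treats the
diagonal and off-diagonal entries of $A$ separately. That argument is brief
once the formula is granted. However, the formula needs its own justification
at the zeros of $z_i$, and the absolute continuity of $|z|_p$ is again needed
in order to integrate.

The proof above bypasses~\eqref{eq:old}, and uses the Metzler property only
through its definition. In place of $|z|_p$ it differentiates $V$, which is an
exponential times an indefinite integral. Nor is a comparison theorem hidden
in~\eqref{eq:step2}: that inequality rests only on the fact that a chord of the
curve $t\mapsto\e^{ct}z(t)$ is no longer than its arc.
Table~\ref{tab:compare} collects the differences.

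\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.2}
{\small
\begin{tabular}{|l|c|c|c|}\hline
{\bfseries Step} & {\bfseries Proof in~\cite{PG}} & {\bfseries Sign formula}
& {\bfseries Present proof}\\ \hline
Absolute continuity of $|z|_p$ & yes & yes & no\\
Difference quotients of $|z|_p$, or chain rule for $|\cdot|$ & yes & yes & no\\
Separate treatment of the zeros of $z_i$ & no & yes & no\\
Matrix exponential and its nonnegativity & yes & no & no\\
Scalar integrating factors & one & one & two\\ \hline
\end{tabular}}
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}}
\label{tab:compare}
\end{table}

Some variations can be read off from the proof.

\begin{remark}
(i) Neither $\xi>0$ nor strict positivity of $p$ was used.
Theorem~\ref{thm:main} therefore remains true if~\ref{H1} and~\ref{H2} are
relaxed to allow any $\xi\in\mR$ and $p\in\mR^\tn_+$.

(ii) Assumption~\ref{A2} enters only in~\eqref{eq:step1}, with
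$\zeta_1=C_1x_a(t)$ and $\zeta_2=C_1x_b(t)$. It suffices that the bound holds
for these pairs, for almost every $t\in[t_0,t_1]$. This covers the localised
version in~\cite[Remark 4.3(iii)]{PG}.

(iii) In control-theoretic terms, the choice of $c$ is a loop shift which moves
all of $A+cI$ into the feedback path. The plant that remains consists of $\tn$
identical first-order lags, $\dot z=-cz+g$. This is why a single scalar
equation can serve as a majorant.
\end{remark}

\section{Examples}\label{sec:examples}

The first example shows how $V$ passes over a corner of $|z|_p$, and the second
that nothing is lost by using it in the extremal case.

\begin{example}
For the scalar equation $\dot x=-x+w$, hypothesis~\ref{H2} holds with
$\Delta=0$, $\xi=p=r=1$ and $q=l=k=0$. Take $c=1$ and $t_0=0$, and compare the
trajectory given by $w_a=1$, $x_a(0)=-1$ with the zero trajectory. Then
$|z(t)|=|1-2\e^{-t}|$ is not differentiable at $t=\ln2$. On the other hand
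$g=S=1$, so $V$ is the constant function $1$, and~\eqref{eq:step3} holds with
equality at every time.
\end{example}

\begin{example}
Assume~\ref{A1} and~\ref{H2}, and let $f(t,\zeta)=\Delta\zeta$,
$z(t_0)\geq0$ and $v\geq0$. Then $z$ solves the positive linear system
$\dot z=(A+B_1\Delta C_1)z+B_2v$, whence $z\geq0$ and $g\geq0$ on
$[t_0,\infty)$. Every use of the triangle inequality in~\eqref{eq:step1}
and~\eqref{eq:step2} is now exact. Thus $V=|z|_p$ for every admissible $c$,
and~\eqref{eq:H2} is an equality.
\end{example}

\section{Summary}\label{sec:summary}

The incremental estimates of~\cite[Theorem 4.1]{PG} have been reproved with the
same constants, under the same positivity, Lipschitz and dissipativity
hypotheses. The argument consists of the algebraic bound~\eqref{eq:step1}, the
majorisation~\eqref{eq:step2} and the scalar inequality~\eqref{eq:step3}. Since
the statement is unchanged, the applications in~\cite{PG} to convergent and
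almost periodic forcing terms may be based on this proof without modification.

\appendix
\section{Appendix}

In~\cite{PG} the incremental bound on $f$ is displayed as
\begin{equation}\label{eq:esssup}
\esssup_{t\geq0}|f(t,\zeta_1)-f(t,\zeta_2)|\leq\Delta|\zeta_1-\zeta_2|
\quad\forall\:\zeta_1,\zeta_2\in\mR^{\tp_1}\,,
\end{equation}
and the accompanying text takes $f$ to be Lipschitz in its second variable.
We check that this implies~\ref{A2}, so that no generality has been lost.
Outside a single null set of times, the bound holds for all of the countably
many pairs $(\zeta_1,\zeta_2)$ with rational entries. Continuity of
$f(t,\cdot)$ extends it to all pairs.

The theorem cannot be read as allowing a discontinuous $f(t,\cdot)$ with null
sets in~\eqref{eq:esssup} that depend on the pair. Indeed, let $A=-1$,
$B_i=C_i=1$ and $w=0$, and let $f(t,\zeta)$ equal $1+t$ if $\zeta=t$ and $0$
otherwise. Then~\eqref{eq:esssup} holds with $\Delta=0$, and~\ref{H1} holds
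with $\xi=p=1$. Both $x_a(t)=t$ and $x_b(t)=0$ are solutions, and they
violate~\eqref{eq:H1} with $t_0=0$ and any $t_1>0$.

\end{document}
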